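# Ultrametrics and the parametric stability of the Gauss-type proximal point method for metrically regular mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how the iterates of the Gauss-type proximal point method for the inclusion $y\in T(x)$ depend on $y$ and on the starting point. The mapping $T$ acts on a Banach space, has locally closed graph, and is metrically regular near a reference point with a constant smaller than $\kappa$. The proximal parameters are at most $\lambda$, a step may exceed the shortest one by a factor $\eta>1$, and $(1+\eta)\kappa\lambda<1$. Let $P$ be any set of data near the reference point. For every ultrametric on $P$ that dominates the distance, we prove that the steps can be selected so that the whole sequence of iterates is Lipschitz with respect to that ultrametric. Conversely, for each bounded separable set of right-hand sides and constant proximal parameter, we construct a mapping on a larger Banach space for which every selection of steps produces such an ultrametric. If $P$ has finite separation modulus, for instance if it is finite-dimensional, a randomized selection is Lipschitz in probability. For a fixed starting point, $\eta\le2$ and $\kappa\lambda\le1/4$, the best worst-case constant in this estimate is the separation modulus divided by $\eta-1$, up to absolute factors.

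**Keywords:** set-valued mappings; metrically regular mappings; Gauss-type proximal point algorithm; semilocal convergence; ultrametrics; random partitions

**AMS (MOS) Mathematics Subject classifications:** 47H04; 49J53; 65K10; 46B85

## 1. Introduction

Let $X$ be a real Banach space and let $T:X\to2^X$ be a set-valued mapping, not necessarily monotone. This article concerns the parametric problem

$$\text{find }x\in X\text{ such that }y\in T(x).\tag{1.1}$$

Systems of equations, complementarity problems and variational inequalities with uncertain data all take this form. The proximal point method of Martinet (1970) and Rockafellar (1976) passes from $x_k$ to $x_k+v_k$, where $y\in\lambda_kv_k+T(x_k+v_k)$.

Aragón Artacho, Dontchev, and Geoffroy (2007) replaced monotonicity by metric regularity and showed that some proximal sequence converges linearly. Aragón Artacho and Geoffroy (2007) made this uniform in $y$. Since a subproblem may have many solutions, Rashid, Wang, and Li (2013) introduced the Gauss-type method, which accepts only steps that are within a factor $\eta$ of the shortest. Rashid (2018, Theorem 5.1) proved that, for $\eta>1$ and small proximal parameters, every sequence generated in this way converges to a solution of (1.1), for all $y$ near a reference value.

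That theorem does not compare the sequences obtained for two different parameters. Comparisons of this kind were made for Newton's method by Dontchev and Rockafellar (2010) and Aragón Artacho et al. (2011). The closest work is that of Aragón Artacho and Gaydu (2012). They proved that the set of convergent proximal sequences depends on the data in a Lipschitz-like way, and obtained single-valued dependence under strong regularity.

Their sequences, however, are not subject to the Gauss restriction. This restriction is fragile, because the steps tend to zero and eventually become smaller than any fixed perturbation. Moreover, a set-valued estimate does not provide one way of running the method for all parameters at once. Even on the real line, every such way may be discontinuous (Section 4).

In this article we determine how stable the Gauss-type method can be made. Theorem 3.1 retains the conclusion of Rashid (2018) under weaker numerical conditions. Assuming local metric regularity, local closedness and $(1+\eta)\kappa\lambda<1$, it adds the following for data near the reference point.

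- The iterates can be made Lipschitz with respect to any ultrametric that dominates the distance between the data.
- If the set of data has finite separation modulus, they can be made Lipschitz in probability with respect to the distance itself.
- In both cases the selection can pass through any prescribed sequence generated with a smaller tolerance than $\eta$.

Theorem 3.2 gives converses, in the worst case over Banach spaces and mappings. Corollary 3.2 then identifies the optimal stability constants for $\eta\le2$ and $\kappa\lambda\le 1/4$. The convergence assertion follows from the usual contraction argument (Dontchev & Hager, 1994). What we claim as new are the stability assertions and their converses.

Several ideas come from other fields. Selecting along finer and finer partitions goes back to the zero-dimensional selection theorem of Michael (1956); see also Repovš, Semenov, and Shchepin (1993) for its measure-valued use. Random partitions and random ultrametrics were developed by Bartal (1996), Charikar et al. (1998) and Fakcharoenphol, Rao, and Talwar (2004). Lee and Naor (2005) applied random partitions to Lipschitz extension. Randomization as a means of making graph algorithms Lipschitz is studied by Kumabe and Yoshida (2023). The additional difficulty here is to preserve the Gauss restriction exactly, at every step and through infinitely many corrections.

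Section 2 collects notation and facts about random partitions. Section 3 contains the stability theorem and its converses. Section 4 presents a numerical example, and Section 5 summarizes the results and their limits.

## 2. Notations and preliminary results

We write $\mathbb B_r(x)$ for the closed ball with center $x$ and radius $r$, and $d(x,A)$ for the distance from $x$ to $A$, with $d(x,\emptyset)=\infty$. The graph and the inverse of $T$ are $\operatorname{gph}T$ and $T^{-1}$. The space $\ell_\infty(X)$ of bounded sequences in $X$ carries the supremum norm $\|\cdot\|_\infty$.

**Definition 2.1.** Let $(\bar x,\bar y)\in\operatorname{gph}T$, $a,b\in(0,\infty]$ and $W=\mathbb B_a(\bar x)\times\mathbb B_b(\bar y)$. The mapping $T$ is *metrically regular on $W$ with constant $\kappa_0$* if
$$d(x,T^{-1}(y))\le\kappa_0\,d(y,T(x))\quad\text{for all }(x,y)\in W.$$
The infimum of such constants over all $a,b$ is denoted by $\operatorname{reg}T(\bar x|\bar y)$.

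We use metric regularity in the following form, where $\kappa>0$.

**(H)** The set $\operatorname{gph}T\cap W$ is closed. For every $(p,w)\in\operatorname{gph}T\cap W$ and every $w'\in\mathbb B_b(\bar y)$ there is $p'\in T^{-1}(w')$ with $\|p'-p\|\le\kappa\|w'-w\|$.

If $\operatorname{gph}T\cap W$ is closed and $T$ is metrically regular on $W$ with a constant smaller than $\kappa$, then (H) holds. Conversely, (H) with $a=b=\infty$ implies global metric regularity with constant $\kappa$.

**Definition 2.2.** Let $(P,d)$ be a metric space. A *dominating ultrametric* on $P$ is a metric $\rho\ge d$ such that $\rho(z,z'')\le\max\{\rho(z,z'),\rho(z',z'')\}$. We denote by $D(P)\in[1,\infty]$ the infimum of all $D\ge1$ for which some dominating ultrametric satisfies $\rho\le Dd$.

**Definition 2.3.** A *$\Delta$-clustering* of $P$ consists of a countable family $(U_i)$ of subsets of diameter at most $\Delta$, and of random indices $c(z)$, $z\in P$, such that $z\in U_{c(z)}$ for every outcome. The *separation modulus* $\operatorname{sep}(P)$ is the infimum of all $\sigma$ such that, for each $\Delta>0$, some $\Delta$-clustering satisfies
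$$\mathbb P\big(c(z)\ne c(z')\big)\le\sigma\,d(z,z')/\Delta\quad\text{for all }z,z'\in P.\tag{2.1}$$

This is the modulus of Bartal (1996), studied in depth by Naor (2021), in a form that avoids questions of measurability. It is invariant under scaling and does not increase on passing to subsets. The next estimates are essentially those of Charikar et al. (1998). We prove them for the present form of the definition.

**Lemma 2.1.**

(a) *A bounded subset $P$ of an $n$-dimensional normed space has $\operatorname{sep}(P)\le2n$. If the norm is Euclidean, then $\operatorname{sep}(P)<3\sqrt n$.*

(b) *The cube $\{0,1\}^n$ has separation modulus at least $n/24$ in the $\ell_1$ norm, and at least $\sqrt n/12$ in the Euclidean norm.*

**Proof.** (a) Fix $0<s<\Delta/2$. Sample independent uniform points in a ball containing the $s$-neighborhood of $P$, and discard the null event that they are not dense in that ball. Let $w(z)$ be the first sample in $\mathbb B_s(z)$. Take a dense sequence $(u_i)$ in the space, put $U_i=P\cap\mathbb B_{\Delta/2}(u_i)$, and let $c(z)$ be the first $i$ with $\|u_i-w(z)\|\le\Delta/2-s$.

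Write $B=\mathbb B_s(z)$, $B'=\mathbb B_s(z')$ and $t=\|z-z'\|$. If the first sample in $B\cup B'$ lies in $B\cap B'$, then $c(z)=c(z')$. Hence
$$\mathbb P(c(z)\ne c(z'))\le2\operatorname{vol}(B\setminus B')/\operatorname{vol}(B).$$
For $t<2s$ the set $B\cap B'$ contains a ball of radius $s-t/2$, so the right side is at most $nt/s$. For $t\ge2s$ this bound is trivial. In the Euclidean case $\operatorname{vol}(B\setminus B')\le t\,\omega_{n-1}s^{n-1}$, where the volumes of the unit balls satisfy $\omega_{n-1}/\omega_n\le\sqrt{n/\pi}$. Letting $s\to\Delta/2$ gives the bounds $2n$ and $4\sqrt{n/\pi}$.

(b) Take $\Delta=n/4$ and $\Delta=\sqrt n/2$, respectively. A set of diameter at most $\Delta$ has at most $\sum_{i\le n/4}\binom ni\le2^{5n/6}$ points. A subset $A$ of the cube spans at most $\frac12|A|\log_2|A|$ edges (Harper, 1964). Every partition into such sets therefore cuts at least one sixth of the edges. So some edge is cut with probability at least $1/6$, and (2.1) forces $\sigma\ge\Delta/6$. ∎

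By (b) and Dvoretzky's theorem, every ball of an infinite-dimensional Banach space has infinite separation modulus. We also need the following result of Fakcharoenphol et al. (2004).

**Proposition 2.1.** *There is an absolute constant $K$ such that every metric space with $N\ge2$ points carries a random dominating ultrametric $\rho$ with $\mathbb E\rho(z,z')\le K(\log N)\,d(z,z')$ for all $z,z'$.*

## 3. Stability of convergence analysis

Fix $\lambda>0$ and a sequence $(\lambda_k)\subset(0,\lambda]$. For $x,y\in X$ put
$$\Lambda_k(x,y)=\{v\in X:\ y\in\lambda_kv+T(x+v)\},\qquad m_k(x,y)=d(0,\Lambda_k(x,y)).$$
The method of Rashid et al. (2013) and Rashid (2018), with no additional bound on the steps, reads as follows.

**Algorithm 3.1 (Gauss-type proximal point method).**

1. Given the tolerance $\eta$ and the data $z=(x_0,y)$, put $k=0$.
2. If $0\in\Lambda_k(x_k,y)$, stop.
3. Choose $v_k\in\Lambda_k(x_k,y)$ with $\|v_k\|\le\eta\,m_k(x_k,y)$.
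4. Put $x_{k+1}=x_k+v_k$, increase $k$ by one, and return to Step 2.

If the algorithm stops, we continue the sequence as a constant, which is consistent with Step 3. The resulting infinite sequence is an *$\eta$-sequence for $z$*. A finite list $(x_0,\dots,x_N)$, $N\ge0$, whose steps satisfy Step 3 is an *$\eta$-path* of length $N$. We regard a path as an element of $\ell_\infty(X)$ by repeating its last term. Along a path or sequence we abbreviate $m_k=m_k(x_k,y)$.

An *$\eta$-rule* on a set $P$ of data assigns to each $z\in P$ an $\eta$-sequence $\xi(z)$ for $z$. Its limit is denoted by $x_\infty(z)$. A *random $\eta$-rule* is a family of $\eta$-rules $\xi(\cdot,\omega)$, indexed by a probability space, such that each $\xi(z,\cdot)$ is strongly measurable. The same outcome $\omega$ is used for all data.

Until Theorem 3.1 has been proved, we assume (H) and
$$\eta>1,\qquad(1+\eta)\kappa\lambda<1.\tag{3.1}$$
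Set
$$\alpha=\kappa\lambda,\qquad\tau=1-(1+\eta)\alpha,\qquad q=\frac{\eta\alpha}{1-\alpha},\qquad\beta=\frac1{1-2\alpha}.$$
Then $\alpha<1/2$, $1-q=\tau/(1-\alpha)\ge\tau$ and $1\le\beta\le1/\tau$. Choose $r>0$ such that
$$r+2\ell\le a,\qquad3r\le\kappa b,\qquad\text{where }\ell=\eta r/\tau.\tag{3.2}$$
We measure data by the norm $\|(x,y)\|=\|x\|+\kappa\|y\|$, and we put
$$\bar z=(\bar x,\bar y),\qquad Z=\{z:\|z-\bar z\|\le r\},\qquad R=\frac{\eta r}{1-\alpha}.$$
Note that $R=(1-q)\ell\le\ell$ and $\alpha R=qr\le r$.

The first lemma is the Lyusternik–Graves iteration in the form that we need.

**Lemma 3.1.** *Let $(p,w)\in\operatorname{gph}T\cap W$, $x\in X$, $\mu\in(0,\lambda]$ and $\kappa\|y-\bar y\|\le r$. Suppose that a number $\delta$ satisfies*
$$\frac{\kappa\|y+\mu(x-p)-w\|}{1-\alpha}\le\delta,\qquad\|p-\bar x\|+\delta\le a,\qquad\|x-p\|+\delta\le2R.$$
*Then there is $p'$ with $\|p'-p\|\le\delta$ and $y\in\mu(p'-x)+T(p')$.*

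**Proof.** Start from $(p_0,w_0)=(p,w)$. Put $w_{i+1}=y+\mu(x-p_i)$ and use (H) to choose $p_{i+1}\in T^{-1}(w_{i+1})$ with $\|p_{i+1}-p_i\|\le\kappa\|w_{i+1}-w_i\|$. By induction, $\|p_{i+1}-p_i\|\le\alpha^i(1-\alpha)\delta$. Thus $\|p_i-p\|\le\delta$, so that $p_i\in\mathbb B_a(\bar x)$ and
$$\kappa\|w_{i+1}-\bar y\|\le r+2\alpha R\le3r\le\kappa b.$$
Hence (H) is applicable at each stage. The sequence $(p_i)$ has a limit $p'$, and closedness gives $y+\mu(x-p')\in T(p')$. ∎

**Lemma 3.2.** *Let $(x_0,\dots,x_N)$ be an $\eta$-path for $z\in Z$.*

(a) *We have $m_0\le\|z-\bar z\|/(1-\alpha)$, and $m_{k+1}\le q\,m_k$ for $k<N$.*

(b) *All $x_k$ lie in $\mathbb B_{r+\ell}(\bar x)$. For $k<N$ we have $\|v_k\|\le q^kR$ and $(x_{k+1},y-\lambda_kv_k)\in\operatorname{gph}T\cap W$.*

(c) *If $m_N=0$, then $y\in T(x_N)$. For each $\theta>1$ there is $v\in\Lambda_N(x_N,y)$ with $\|v\|\le\theta m_N$.*

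**Proof.** Apply Lemma 3.1 with $(p,w)=(\bar x,\bar y)$, $x=x_0$, $\mu=\lambda_0$ and
$$\delta=\frac{\kappa\|y-\bar y\|+\alpha\|x_0-\bar x\|}{1-\alpha}.$$
This is allowed because $\|x_0-\bar x\|+\delta=\|z-\bar z\|/(1-\alpha)\le R$. It gives the bound on $m_0$.

Suppose that $k<N$ and $m_j\le q^jr/(1-\alpha)$ for $j\le k$. Then $\|v_j\|\le q^jR$ for $j\le k$. Consequently $\|x_{k+1}-\bar x\|\le r+\ell$ and $\kappa\|y-\lambda_kv_k-\bar y\|\le2r$. Apply Lemma 3.1 with $p=x=x_{k+1}$, $w=y-\lambda_kv_k$, $\mu=\lambda_{k+1}$ and $\delta=qm_k$. This is allowed because $\alpha\|v_k\|/(1-\alpha)\le\delta\le R$. It gives $m_{k+1}\le qm_k$, and (a) and (b) follow by induction.

If $m_N=0$, then $(x_N,y)$ is a limit of points of $\operatorname{gph}T$. It is an interior point of $W$, so it belongs to $\operatorname{gph}T$, and $v=0$ will do. If $m_N>0$, the existence of $v$ follows from the finiteness of $m_N$. ∎

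**Lemma 3.3.** *Let $(x_0,\dots,x_k)$ and $(x_0',\dots,x_k')$ be $\eta$-paths for $z,z'\in Z$. Suppose that $\|z-z'\|\le\varepsilon$ and $\|x_k-x_k'\|\le\beta\varepsilon$, and write $m_k'=m_k(x_k',y')$.*

(a) *If $2\beta\varepsilon\le R$, then for each $v\in\Lambda_k(x_k,y)$ with $\|v\|\le\eta m_k$ there is $v'\in\Lambda_k(x_k',y')$ with $\|(x_k'+v')-(x_k+v)\|\le\beta\varepsilon$. In particular, $\|v'-v\|\le2\beta\varepsilon$.*

(b) *In all cases, $|m_k-m_k'|\le2\beta\varepsilon$.*

**Proof.** (a) Put $p=x_k+v$ and $w=y-\lambda_kv$. By Lemma 3.2(b), $(p,w)\in\operatorname{gph}T\cap W$, $\|p-\bar x\|\le r+\ell$ and $\|v\|\le R$. Moreover,
$$\kappa\|y'+\lambda_k(x_k'-p)-w\|=\kappa\|y'-y+\lambda_k(x_k'-x_k)\|\le(1+\alpha\beta)\varepsilon=(1-\alpha)\beta\varepsilon.$$
With $\delta=\beta\varepsilon$ we have $\|p-\bar x\|+\delta\le a$ and $\|x_k'-p\|+\delta\le R+2\beta\varepsilon\le2R$. Lemma 3.1, applied to $x_k'$ and $y'$, yields $p'$. Take $v'=p'-x_k'$.

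(b) Both numbers lie in $[0,R]$, so we may assume that $2\beta\varepsilon\le R$. Apply (a) to steps whose norms tend to $m_k$, as provided by Lemma 3.2(c). This gives $m_k'\le m_k+2\beta\varepsilon$, and the reverse inequality follows by symmetry. ∎

Now fix $\theta\in(1,\eta)$ and put
$$\gamma=\eta-\theta,\qquad C=\frac{11\eta^2}{(\eta-\theta)\tau^2}.\tag{3.3}$$
For $s>0$, call an $\eta$-path of length $N$ *$s$-complete* if
$$\|v_k\|+s\le\eta m_k\quad(k<N),\qquad m_N\le s/\gamma.\tag{3.4}$$
Thus each of its steps satisfies the Gauss restriction with margin $s$, and the distance still to be travelled is of order $s$. The next lemma shows that a perturbation of the data costs only half of the margin.

**Lemma 3.4.** *Let $\varepsilon>0$ and $s=4(\eta+1)\beta\varepsilon$. Let $\xi$ be an $s$-complete path for $z\in Z$, and let $z'\in Z$ satisfy $\|z-z'\|\le\varepsilon$. Then there is an $(s/2)$-complete path $\xi'$ for $z'$, at least as long as $\xi$, such that*
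$$\|\xi-\xi'\|_\infty\le C\varepsilon.$$
*If $z'=z$ and $\xi$ is an initial segment of a $\theta$-sequence, then $\xi'$ can be taken to be an initial segment of the same sequence.*

**Proof.** Let $\xi=(x_0,\dots,x_N)$. We first construct an $\eta$-path $(x_0',\dots,x_N')$ for $z'$ with $\|x_k-x_k'\|\le\beta\varepsilon$ for $k\le N$. The starting point $x_0'$ has this property. If $N\ge1$, then $2\beta\varepsilon\le s\le\eta m_0\le R$, so Lemma 3.3(a) is available.

Suppose that $x_0',\dots,x_k'$ have been constructed and $k<N$. Lemma 3.3 gives $v_k'\in\Lambda_k(x_k',y')$ such that $x_{k+1}'=x_k'+v_k'$ is within $\beta\varepsilon$ of $x_{k+1}$, and
$$\|v_k'\|\le\|v_k\|+2\beta\varepsilon\le\eta m_k-s+2\beta\varepsilon\le\eta m_k'-s+2(\eta+1)\beta\varepsilon=\eta m_k'-\frac s2.$$
The new step is therefore admissible with margin $s/2$. At the end of this construction, Lemma 3.3(b) gives $m_N'\le s/\gamma+2\beta\varepsilon$.

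Next, for $k\ge N$ and as long as $m_k'>s/(2\gamma)$, append a step with $\|v_k'\|\le\theta m_k'$. Its margin is at least $\gamma m_k'>s/2$. By Lemma 3.2(a) this process stops, and the appended steps have total length at most $\eta m_N'/(1-q)$. The resulting path $\xi'$ is $(s/2)$-complete. Since $\gamma<\eta$ and $\beta\le1/\tau$,
$$\|\xi-\xi'\|_\infty\le\beta\varepsilon+\frac\eta\tau\Big(\frac{4(\eta+1)\beta\varepsilon}\gamma+2\beta\varepsilon\Big)\le(1+8+2)\frac{\eta^2\beta\varepsilon}{\gamma\tau}\le C\varepsilon.$$
For the last assertion, keep $\xi$ unchanged in the first stage and append the steps of the given $\theta$-sequence in the second. ∎

We apply Lemma 3.4 at all dyadic scales. Put $\Delta_j=2^{1-j}r$. Fix $z^*\in Z$ and a $\theta$-sequence $\xi^*$ for $z^*$; one exists by Lemma 3.2(c). A *chain* is a sequence $\mathbf z=(z_j)_{j\ge0}$ in $Z$ with
$$z_0=z^*,\qquad\|z_{j+1}-z_j\|\le\tfrac32\Delta_j.$$
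Every chain converges in $Z$.

**Lemma 3.5.** *One can assign to each chain $\mathbf z$ an $\eta$-sequence $\Xi(\mathbf z)$ for $\lim z_j$, and to each initial part of a chain a path $\xi[z_0,\dots,z_j]$ depending only on that part, so that*
$$\|\Xi(\mathbf z)-\xi[z_0,\dots,z_j]\|_\infty\le3C\Delta_j\quad(j\ge0).\tag{3.5}$$
*The constant chain is assigned $\xi^*$.*

**Proof.** Put $\varepsilon_j=\frac32\Delta_j$ and $s_j=4(\eta+1)\beta\varepsilon_j$, so that $s_{j+1}=s_j/2$. Let $\xi[z_0]$ be the shortest initial segment of $\xi^*$ that ends with $m_N\le s_0/\gamma$. It is $s_0$-complete, because each of its steps has margin at least $\gamma m_k>s_0$.

Recursively, use Lemma 3.4 to pass from the $s_j$-complete path $\xi[z_0,\dots,z_j]$ for $z_j$ to an $s_{j+1}$-complete path $\xi[z_0,\dots,z_{j+1}]$ for $z_{j+1}$. Make this choice once for each finite list. When all entries of the list equal $z^*$, choose an initial segment of $\xi^*$. Consecutive paths are at distance at most $C\varepsilon_j$. Along a chain they therefore converge in $\ell_\infty(X)$ to a sequence $\Xi(\mathbf z)=(x_k)$ that satisfies (3.5).

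It remains to show that $(x_k)$ is an $\eta$-sequence for $z=\lim z_j=(x_0,y)$. Write $(x_k^j)$ for the $j$th path, $N_j$ for its length, and $y_j$ for the second component of $z_j$. The lengths are nondecreasing; let $N=\sup_jN_j\le\infty$.

We show by induction that $(x_0,\dots,x_k)$ is an $\eta$-path for $z$ for every integer $k\le N$. This is trivial for $k=0$. If it holds for some $k\le N$, Lemma 3.3(b) gives
$$m_k(x_k^j,y_j)\to m_k(x_k,y)\quad(j\to\infty).\tag{3.6}$$
If also $k<N$, then for large $j$ the step $v_k^j=x_{k+1}^j-x_k^j$ satisfies
$$(x_{k+1}^j,\,y_j-\lambda_kv_k^j)\in\operatorname{gph}T\cap W,\qquad\|v_k^j\|\le\eta\,m_k(x_k^j,y_j).$$
Both relations pass to the limit, by closedness and (3.6). This completes the induction, and settles the case $N=\infty$.

If $N<\infty$, then (3.4), (3.6) and $s_j\to0$ give $m_N(x_N,y)=0$. Hence $y\in T(x_N)$. The sequence $(x_k)$ is constant from the index $N$ on, so it is again an $\eta$-sequence.

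For the constant chain, $\Xi$ agrees with $\xi^*$ at all indices $k\le N$. If $N<\infty$, then $m_N=0$, and both sequences are constant afterwards. Thus $\Xi=\xi^*$. ∎

We can now prove the main result.

**Theorem 3.1.** *Assume (H), (3.1) and (3.2).*

(i) *For every $z=(x_0,y)\in Z$ there is an $\eta$-sequence. Every such sequence converges to a solution $x_\infty$ of (1.1), and*
$$\|x_k-x_\infty\|\le\frac\eta\tau\,q^k\|z-\bar z\|.$$

*Furthermore, let $1<\theta<\eta$ and $z^*\in P\subset Z$. Let $\xi^*$ be any $\theta$-sequence for $z^*$, and let $C$ be given by (3.3).*

(ii) *For every dominating ultrametric $\rho$ on $P$ there is an $\eta$-rule $\xi$ on $P$ with $\xi(z^*)=\xi^*$ and*
$$\|\xi(z)-\xi(z')\|_\infty\le12C\,\rho(z,z')\quad\text{for all }z,z'\in P.\tag{3.7}$$

(iii) *If $\operatorname{sep}(P)<\sigma<\infty$, there is a random $\eta$-rule $\xi$ on $P$ with $\xi(z^*)=\xi^*$ for every outcome and*
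$$\mathbb P\big(\|\xi(z)-\xi(z')\|_\infty>t\big)\le\frac{24C\sigma\|z-z'\|}t\quad\text{for all }z,z'\in P,\ t>0.\tag{3.8}$$

*Estimates (3.7) and (3.8) hold in particular for the limits $x_\infty(z)\in T^{-1}(y)$.*

**Proof.** (i) Existence follows from Lemma 3.2(c). By Lemma 3.2(a),
$$\sum_{j\ge k}\|v_j\|\le\frac{\eta q^km_0}{1-q}\le\frac\eta\tau q^k\|z-\bar z\|.$$
So $(x_k)$ converges at the stated rate. The points $(x_{k+1},y-\lambda_kv_k)$ lie in the closed set $\operatorname{gph}T\cap W$ and tend to $(x_\infty,y)$. Hence $y\in T(x_\infty)$.

(ii) For $j\ge1$, the relation $\rho(z,z')\le\Delta_j$ is an equivalence relation on $P$, and its classes have diameter at most $\Delta_j$. At level $j=0$ take $P$ as the only class; its diameter is at most $2r=\Delta_0$. Choose a representative in each class, taking $z^*$ whenever the class contains it. Let $z_j(z)$ represent the class of $z$ at level $j$.

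Since $\|z_j(z)-z\|\le\Delta_j$, these points form a chain converging to $z$. Define $\xi(z)=\Xi\big((z_j(z))_j\big)$. By Lemma 3.5 this is an $\eta$-rule with $\xi(z^*)=\xi^*$. By (3.5),
$$z_i(z)=z_i(z')\text{ for all }i\le j\quad\Longrightarrow\quad\|\xi(z)-\xi(z')\|_\infty\le6C\Delta_j.\tag{3.9}$$
For $z\ne z'$, let $j\ge0$ be the least integer with $\Delta_{j+1}<\rho(z,z')$. The two chains agree up to level $j$, and $\Delta_j<2\rho(z,z')$. This proves (3.7).

(iii) For each $j\ge1$ take a $\Delta_j$-clustering $\big((U_i^j)_i,c_j\big)$ satisfying (2.1), and realize all of them on the product probability space. Fix a representative of each nonempty $U_i^j$, again taking $z^*$ whenever possible. Put $z_0(z,\omega)=z^*$, and let $z_j(z,\omega)$ be the representative of the set with index $c_j(z)$. Define $\xi(z,\omega)$ by Lemma 3.5 as before.

For each $\omega$ this is an $\eta$-rule through $\xi^*$, and it satisfies (3.9). By (3.5), $\xi(z,\cdot)$ is a uniform limit of measurable functions with countably many values, so it is strongly measurable.

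If $t\ge6C\Delta_0$, the probability in (3.8) is zero. Otherwise let $j\ge1$ be the least integer with $6C\Delta_j\le t$. Then $\Delta_j>t/(12C)$, and (3.9) gives
$$\mathbb P\big(\|\xi(z)-\xi(z')\|_\infty>t\big)\le\sum_{i=1}^j\frac{\sigma\|z-z'\|}{\Delta_i}\le\frac{2\sigma\|z-z'\|}{\Delta_j}\le\frac{24C\sigma\|z-z'\|}t.\qquad∎$$

**Remark 3.1.** In Rashid (2018, Theorem 5.1) the starting point is $\bar x$ and $\kappa\lambda=(1-\kappa)/(2\eta+4)$. The parameter ranges over a ball $\mathbb B_{\sigma_0}(\bar y)$ with $\sigma_0<\lambda\delta$, where $2\delta\le a$ and $(2\eta+1)\lambda\delta\le b$. For $r=\kappa\sigma_0$ these conditions give
$$r<\frac{\delta}{2\eta+4},\qquad\ell<\frac{\eta\delta}{\eta+3},\qquad3r<\kappa b.$$
So (3.1) and (3.2) hold strictly, and they survive the small increase of $\kappa$ needed for (H). All three parts of Theorem 3.1 therefore apply in the setting of that theorem.

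The local form of the result is as follows.

**Corollary 3.1.** *Suppose that $\operatorname{gph}T$ is locally closed at $(\bar x,\bar y)\in\operatorname{gph}T$, that $1<\theta<\eta$, and that $(1+\eta)\lambda\operatorname{reg}T(\bar x|\bar y)<1$. Then Theorem 3.1 applies for suitable $\kappa$ and $r$. In particular:*

(a) *For all $z^*,z\in Z$ and every $\theta$-sequence $\xi^*$ for $z^*$, there is an $\eta$-sequence $\xi$ for $z$ with $\|\xi-\xi^*\|_\infty\le12C\|z-z^*\|$.*

(b) *If $P\subset Z$ lies in an affine subspace of dimension $n\ge1$, then (3.8) holds with $\sigma=3n$. If the induced norm on that subspace is Euclidean, it holds with $\sigma=3\sqrt n$.*

**Proof.** Choose $\kappa>\operatorname{reg}T(\bar x|\bar y)$ satisfying (3.1), then $a,b$ so small that (H) holds, and then $r$ satisfying (3.2). For (a), apply Theorem 3.1(ii) to $P=\{z^*,z\}$, on which the distance is an ultrametric. For (b), use Lemma 2.1(a). ∎

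We next show that the ultrametric in (ii) and the separation modulus in (iii) cannot be avoided. Only $y$ varies in the examples. They satisfy (H) with $a=b=\infty$, so that $r$ can be taken as large as we please.

**Theorem 3.2.** *Let $Q$ be a nonempty bounded separable subset of a Banach space $E$. Let $\kappa,\lambda,\eta$ satisfy (3.1), and let $\lambda_k=\lambda$ for all $k$.*

(i) *On $X=E\oplus_\infty c_0$ there are a mapping $T$ satisfying (H) with $a=b=\infty$ and a point $x_0$ with the following property. For every $\eta$-rule on $P=\{x_0\}\times Q$ there is a dominating ultrametric $\rho$ on $P$ such that*
$$\|x_\infty(z)-x_\infty(z')\|\ge\frac{\kappa\lambda}{36(\eta^2-1)}\,\rho(z,z')\quad\text{for all }z,z'\in P.\tag{3.10}$$

(ii) *Let $0<\sigma<\operatorname{sep}(Q)$. On $X=E\oplus_2\ell_2$ there is a mapping $T$ satisfying (H) with $a=b=\infty$ for which no random $\eta$-rule on $P=\{0\}\times Q$ satisfies*
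$$\mathbb P\big(\|x_\infty(z)-x_\infty(z')\|>t\big)\le\frac{\sigma}{2(\eta-1)}\cdot\frac{\|z-z'\|}t\quad\text{for all }z,z'\in P,\ t>0.\tag{3.11}$$

**Proof.** Let $(w_i)_{i\ge1}$ be a dense sequence in $Q$, and let $\pi:X\to E$ be the coordinate projection.

(i) *Construction.* Label the unit vectors of $c_0$ as $e_*$ and $e_{k,i}$, where $k\ge0$ and $i\ge1$. Let $u_*$ be the $e_*$-coordinate of $u\in X$. Put
$$\nu=\frac{\alpha}{6(1+\eta)},\qquad h_k=h_0\nu^k\quad(k\ge-1),$$
where $h_0>0$ is so large that $6(\eta-1)h_{-1}\ge\kappa\operatorname{diam}Q$. For $y\in E$ and a sequence $I=(i_0,i_1,\dots)$ of positive integers, define
$$\varphi_{k,i}(y)=h_k+\min\Big\{\frac\kappa3\|y-w_i\|,\ \eta h_k\Big\},\qquad g_k^I(y)=h_ke_*+\sum_{j<k}\varphi_{j,i_j}(y)\,e_{j,i_j}.$$
Let $g_\infty^I(y)=\lim_kg_k^I(y)$ and $x_0=h_0e_*$.

Define $f_I(y,h)$ for $h\in\mathbb R$ as follows. It equals $g_{k+1}^I(y)$ at $h=h_k$, $k\ge0$, and is affine in $h$ on each interval $[h_{k+1},h_k]$. It equals $g_1^I(y)$ for $h\ge h_0$, and $g_\infty^I(y)$ for $h\le0$.

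The function $f_I$ is $(\kappa/3)$-Lipschitz in $y$. It is continuous in $h$, and its slope on $[h_{k+1},h_k]$ has norm at most
$$\frac{(1+\eta)h_{k+1}}{h_k-h_{k+1}}\le2(1+\eta)\nu=\frac\alpha3.$$
Hence $F_I(u)=f_I(\pi u,u_*/\lambda)$ is $(2\kappa/3)$-Lipschitz on $X$. Define $T$ by
$$y\in T(p)\iff p=F_I(y+\lambda p)\ \text{ for some }I.$$

*Verification of (H).* Let $p=F_I(y+\lambda p)$ and $y'\in X$. The map $p'\mapsto F_I(y'+\lambda p')$ is a contraction with factor $2\alpha/3\le1/3$. Its fixed point $p'$ lies in $T^{-1}(y')$ and satisfies
$$\|p'-p\|\le\frac{2\kappa}3\|y'-y\|+\frac13\|p'-p\|.$$
Thus $\|p'-p\|\le\kappa\|y'-y\|$.

Since the $F_I$ have a common Lipschitz constant, the graph of $T$ is closed provided that $\{F_I(u)\}_I$ is closed for each $u$. The part of $F_I(u)$ in the span of $(e_{j,i})_i$ is $t_j\varphi_{j,i_j}(\pi u)e_{j,i_j}$, where $t_j\in[0,1]$ depends only on $u$. The $e_*$-coordinate does not depend on $I$. If $t_j>0$, different values of $i_j$ give points at distance at least $t_jh_j$. Along a convergent sequence of points $F_I(u)$, each such $i_j$ is therefore eventually constant. The limit is then again of the form $F_I(u)$.

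*The generated sequences.* Let $y\in Q$. By the definition of $T$, the inclusion $y\in\lambda(p-x)+T(p)$ holds if and only if $p=F_J(y+\lambda x)$ for some $J$. From $x_k=g_k^I(y)$, the possible proximal points are thus exactly the points $g_{k+1}^J(y)$.

If $J$ differs from $I$ at an index smaller than $k$, the step has length at least $h_{k-1}>\eta h_k$. Otherwise its length is $\varphi_{k,i}(y)$, where $i$ is the entry of $J$ with index $k$. By density, $m_k=h_k$. Consequently every $\eta$-sequence for $(x_0,y)$ has the form $(g_k^I(y))_k$ for a single $I$, and
$$\kappa\|y-w_{i_k}\|\le3(\eta-1)h_k\quad\text{for all }k\ge0.\tag{3.12}$$
Its limit is $g_\infty^I(y)$.

A rule therefore assigns a sequence $I(z)$ to each $z\in P$. By (3.12), distinct data receive distinct sequences. For $z\ne z'$, let $k$ be the first index at which they differ, and put
$$\rho(z,z')=6(\eta-1)h_{k-1}.$$
This defines an ultrametric. It dominates $\|z-z'\|=\kappa\|y-y'\|$: for $k\ge1$ use (3.12) at the index $k-1$, and for $k=0$ use the choice of $h_0$. Finally,
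$$\|x_\infty(z)-x_\infty(z')\|\ge h_k=\frac{\nu\,\rho(z,z')}{6(\eta-1)},$$
which is (3.10).

(ii) Choose $\Delta>0$ such that no $\Delta$-clustering of $Q$ satisfies (2.1) with this $\sigma$. Put $h=\kappa\Delta/(2(\eta-1))$. With $(e_i)$ the unit vector basis of $\ell_2$, define $T$ by
$$T^{-1}(y)=\big\{(h+\kappa\|\pi y-w_i\|)\,e_i:\ i\ge1\big\}.$$
Each branch is $\kappa$-Lipschitz, and points on distinct branches are at distance at least $\sqrt2\,h$. So (H) holds.

For $y\in Q$ and $p\in\ell_2$ we have $\pi(y-\lambda p)=y$. The proximal points from $x_0=0$ are therefore exactly the elements of $T^{-1}(y)$, and $m_0=h$. Every $\eta$-sequence stops after one step, on a branch $i$ with
$$\|y-w_i\|\le(\eta-1)h/\kappa=\Delta/2.$$
For a random rule, the index $c(y)$ of this branch defines a $\Delta$-clustering of $Q$, with $U_i=Q\cap\mathbb B_{\Delta/2}(w_i)$. If (3.11) held, its instance $t=h$ would give
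$$\mathbb P(c(y)\ne c(y'))\le\sigma\|y-y'\|/\Delta.$$
This contradicts the choice of $\Delta$. ∎

To state the resulting optimal constants, fix $E,Q,\kappa,\lambda,\eta$ as in Theorem 3.2, with $\lambda_k=\lambda$. An *instance* consists of a Banach space $X$ containing $E$ as a subspace, a mapping $T$ and a point $x_0$, such that the hypotheses of Theorem 3.1 hold with $P=\{x_0\}\times Q\subset Z$. Consider the following estimates, required for all $z,z'\in P$ and $t>0$:
$$\|\xi(z)-\xi(z')\|_\infty\le L\|z-z'\|,$$
$$t\,\mathbb P\big(\|\xi(z)-\xi(z')\|_\infty>t\big)\le L\|z-z'\|,$$
$$\mathbb E\|\xi(z)-\xi(z')\|_\infty\le L\|z-z'\|.$$
For each estimate, take the infimum of $L$ over $\eta$-rules (random ones in the last two cases), and then the supremum over instances. Denote the results by $L_{\rm det}$, $L_{\rm prob}$ and $L_{\rm mean}$.

**Corollary 3.2.** *Let $1<\eta\le2$ and $\kappa\lambda\le1/4$, and let $Q$ have at least two points. With an absolute constant $A$,*
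$$\frac{\kappa\lambda}{108}\cdot\frac{D(Q)}{\eta-1}\le L_{\rm det}\le A\,\frac{D(Q)}{\eta-1},\qquad\frac12\cdot\frac{\operatorname{sep}(Q)}{\eta-1}\le L_{\rm prob}\le A\,\frac{\operatorname{sep}(Q)}{\eta-1}.$$
*If $Q$ has $N$ points, then $L_{\rm mean}\le A\log N/(\eta-1)$. For $Q=\{0,1\}^n\subset\ell_1^n$ and $N=2^n$, we have $L_{\rm mean}\ge\log_2N/(48(\eta-1))$.*

**Proof.** Take $\theta=(1+\eta)/2$. Since $\tau\ge1/4$, we have $C\le1408/(\eta-1)$. The bounds for $L_{\rm det}$ and $L_{\rm prob}$ now follow from Theorems 3.1 and 3.2.

For the upper bound on $L_{\rm mean}$, apply Theorem 3.1(ii) to each outcome of the ultrametric in Proposition 2.1, with a representative fixed in advance for each subset of $P$. The points $z_j(z)$ are then random variables with finitely many values, so the rule is measurable by (3.5). Take expectations in (3.7).

For the lower bound, Markov's inequality gives $L_{\rm mean}\ge L_{\rm prob}$, and Lemma 2.1(b) applies. ∎

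**Remark 3.2.** In this range of $\eta$ and $\kappa\lambda$, Lemma 2.1 shows that $L_{\rm prob}$ has order $\sqrt n/(\eta-1)$ for a Euclidean ball of dimension $n$. The lower bound is then realized in Hilbert space. The order is $n/(\eta-1)$ for a ball of $\ell_1^n$, and $L_{\rm prob}=\infty$ for a ball of a separable infinite-dimensional space.

An arithmetic progression of $N$ points has $D(Q)=N-1$. For fixed $\kappa\lambda$, randomization thus reduces its worst-case constant from order $N/(\eta-1)$ to at most order $\log N/(\eta-1)$ in the mean.

## 4. Numerical experiment

The following example compares a deterministic rule with a random one. All values come from closed formulas.

**Example 4.1.** Let $X=\mathbb R$, $T(x)=\{x-1,x+1\}$, $x_0=0$, $\lambda_k=0.1$, $\eta=2$ and $|y|\le1/2$. Then (H) holds globally with $\kappa=1$, and $(1+\eta)\kappa\lambda=0.3$.

**Solution.** The solutions of (1.1) are $y\pm1$, and the proximal steps at $x$ are $(y\pm1-x)/1.1$. The first step may head for $y+1$ exactly when $y\le1/3$, and for $y-1$ exactly when $y\ge-1/3$. Afterwards only the branch already chosen is admissible, so
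$$x_k=(1-11^{-k})(y\pm1).$$
Every rule must change branches somewhere in $[-1/3,1/3]$, and is therefore discontinuous. The rule that always takes the shortest step jumps at $y=0$.

Now draw $\omega$ uniformly from $[-1/3,1/3]$, and choose the branch $y+1$ exactly when $y\le\omega$. This is a random $2$-rule. For $0<\delta\le2/3$, the parameters $-\delta/2$ and $\delta/2$ receive different branches with probability $3\delta/2$. Their limits are then at distance $2-\delta$, and otherwise at distance $\delta$. The mean distance is $4\delta-3\delta^2$.

**Table 1. Distance between the limits for the parameters $\pm\delta/2$**

| $\delta$ | Shortest step: distance | Random rule: probability of different branches | Random rule: mean distance |
|---|---|---|---|
| 0.1 | 1.9 | 0.15 | 0.37 |
| 0.01 | 1.99 | 0.015 | 0.0397 |
| 0.001 | 1.999 | 0.0015 | 0.003997 |

The example also shows why two strict inequalities are needed. For $\eta=1$ the jump at $0$ is forced, so no estimate of the form (3.8) holds. For $\eta=2$ and $y=1/3$ there is a $2$-sequence converging to $4/3$, whereas for slightly larger $y$ all $2$-sequences converge to $y-1$. Hence Corollary 3.1(a) fails for $\theta=\eta$.

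## 5. Concluding remarks

Under local metric regularity, local closedness and condition (3.1), we have strengthened uniform convergence of the Gauss-type proximal point method to quantitative stability of the whole iteration. For a bounded separable set of right-hand sides and $\eta\le2$, $\kappa\lambda\le1/4$, the worst case is governed by the metric geometry of that set. A Lipschitz constant valid for all instances exists exactly when the set is bi-Lipschitz equivalent to an ultrametric space. Such a constant exists for the estimate in probability exactly when the separation modulus is finite.

The lower bounds use a constant proximal parameter and an infinite-dimensional ambient space. We have not determined the optimal constants for a prescribed finite-dimensional space $X$, or their growth for large $\eta$. The rules in Theorem 3.1 are obtained by a limiting process, and we make no claim about their computational cost.
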